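# Graph Neural Networks for Wireless Power Allocation: The Distance to the True Optimum Transfers Across Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Power allocation policies based on Graph Neural Networks (GNNs) are trained on small wireless networks and deployed on large ones. For this to be safe, a policy whose rates are close to the optimal rates should stay close as the network grows. The existing guarantee on Random Geometric Graphs (RGGs) assumes that the graph is almost a grid and that the optimal rates form a stationary field, and its bound does not vanish with size. We remove both assumptions and prove a vanishing bound for binary sum-rate maximization under Rayleigh fading and a power budget. The bound holds at every connection radius, uniformly in the GNN weights and in the size of the larger network. Its decay is explicit but slow. The proof uses deeply faded users as probes that reveal the distribution of a neighbor's optimal rate. For strongly concave utilities we obtain a polynomial bound.

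## 1. Introduction

Learned policies are an attractive replacement for iterative solvers in wireless resource allocation. GNNs are a common choice because they operate on the interference graph and their weights do not depend on its size [4].

The ability to reuse those weights on a larger graph is called transferability. It has been analyzed through graphon and manifold limits [5, 6], and through limits designed for sparse graphs [7, 8]. The closest result for wireless networks is due to Garcia Camargo, Wang and Ribeiro [1, Theorem 3]. Let $\mathcal L_n$ be the mean squared distance between the rates of a GNN and the optimal rates on an RGG with $n$ users. If $\mathcal L_n\le\epsilon$ and $m>n$, their bound is

$$|\mathcal L_n-\mathcal L_m|=O\Big(\sqrt\epsilon\Big(\frac{\|\mathbf x_n\|}{\sqrt n}+\frac{\|\mathbf x_m\|}{\sqrt m}\Big)+\frac{\|\mathbf x_n\|^2}{n}+\frac{\|\mathbf x_m\|^2}{m}\Big),\tag{1}$$

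where $\mathbf x_n,\mathbf x_m$ are the input signals. This result has three limitations.

- It requires the expected squared spectral distance between the RGG and a grid to be $O(n^{-2})$. This fails for uniformly placed users. With probability bounded below some user is isolated, and its row differs from every row of the grid matrix by a constant.
- It assumes that the optimal rates at different sizes are windows of one stationary field.
- For a nonzero stationary input, $\|\mathbf x_n\|^2/n$ has constant mean, so (1) does not tend to zero.

Later work by the same authors treats conflict graphs and refines the analysis [2, 3], still through closeness to a grid. The bound in [3, Theorem 3] contains a term proportional to the distance from the grid, and compares the GNN with itself at two sizes rather than with the optimum.

The stationarity assumption hides the main difficulty. A GNN is local, but the optimal allocation solves a combinatorial problem on the whole network. Allocations with nearly equal sum rates might give different rates to most users, and the size of the network might decide which of them wins.

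We prove that $\sup_{m\ge n}|\mathcal L_n-\mathcal L_m|\to0$ for the sum-rate problem on which [1] tests its theory (Theorem 3). The users are placed uniformly, and nothing is assumed about the optimum or the smoothness of the GNN. In place of the grid, our intermediate object is the allocation that optimizes each tile of a partition separately. We show that it gives a typical user nearly the same conditional rate distribution as the true optimum. For strongly concave utilities and a fixed architecture, we bound the gap by $O(\sqrt\epsilon\,n^{-1/4}+n^{-1/2})$ (Theorem 4).

Our starting point is the rounding principle of Aizenman and Wehr [9], quantified on lattices by Dario, Harel and Peled [10]. In the plane, boundary conditions cannot change the mean of an observable that is multiplied by a random field in the objective. That principle does not control $\mathcal L_n$: no random field multiplies the rates in the sum rate, and the loss is nonlinear in them. Our main step is to recover the whole conditional law of a rate by inserting one deeply faded user. It is in the spirit of cavity and perturbation arguments for spin glasses [16], with the perturbation supplied by the fading itself. Other borrowed tools are credited where they appear.

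## 2. Power Allocation with Graph Neural Networks

There are $n$ users, each a transmitter–receiver pair. Let $S_{ji}$ be the gain from transmitter $j$ to receiver $i$, normalized so that transmit and noise powers equal one. An allocation $\mathbf p\in\{0,1\}^n$ gives user $i$ the rate

$$f_i(\mathbf p)=p_i\log\Big(1+\frac{S_{ii}}{1+I_i}\Big),\qquad I_i=\sum_{j\ne i}S_{ji}p_j .\tag{2}$$

A policy chooses $\mathbf p$, possibly at random, from the state of the whole network. Given a budget $\bar p>0$, the optimal policy $\mathbf p_n^*$ solves

$$\max\ \mathbb E\sum_i f_i(\mathbf p)\qquad\text{s.t.}\qquad \mathbb E\sum_i p_i\le n\bar p ,\tag{3}$$

where expectations are over positions and fading.

The long-term rates are $\mathbf r(\mathbf p)=\mathbb E[\mathbf f(\mathbf p)\mid X]$, where $X$ denotes the positions. Both instantaneous and long-term rates occur in [1], so we treat both versions of the expected loss of a policy $\boldsymbol\Phi$:

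$$\mathcal L_n=\frac1n\mathbb E\|\mathbf f(\boldsymbol\Phi)-\mathbf f(\mathbf p_n^*)\|^2,\qquad \bar{\mathcal L}_n=\frac1n\mathbb E\|\mathbf r(\boldsymbol\Phi)-\mathbf r(\mathbf p_n^*)\|^2 .\tag{4}$$

### 2.1 Graph Neural Networks

A GNN with $L$ layers and $K$ filter taps computes $\mathbf x_l=\sigma\big(\sum_{k<K}\mathbf A^k\mathbf x_{l-1}\mathbf H_{lk}\big)$ for a graph shift operator $\mathbf A$. Each user thresholds its output or uses it as a transmission probability. The input of a user may consist of private i.i.d. variables and the value at its position of a stationary random field. These variables and the field are independent of positions and fading. We use only one property of the architecture.

**Definition 2.1** (Policy of finite range). A policy has range $R\ge1$ if $p_i$ is a measurable function of the relative positions, inputs, and direct and mutual gains of the users within distance $R$ of $i$. The function does not depend on labels or on the network size.

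Suppose $\mathbf A$ is the adjacency matrix or gain matrix of a graph with connection radius $r_c$, possibly normalized by degrees. Then the GNN has range $\max\{1,(LK+2)r_c\}$, whatever its weights, widths and nonlinearity. Normalization by a global quantity, such as the spectral radius, is not covered.

### 2.2 Random Geometric Graphs

We scale the density to one. The positions $X_1,\dots,X_n$ are independent and uniform in $[0,\sqrt n]^2$, and users at distance at most $r_c$ are neighbors. The radius $r_c>0$ is any constant, so the graph may have a giant component. The gains are

$$S_{ii}=\beta_0\xi_{ii},\qquad S_{ji}=\beta(|X_i-X_j|)\,\xi_{ji}\,\mathbf 1\{|X_i-X_j|\le r_c\}.$$

Here $\beta_0>0$, and the measurable path loss $\beta$ lies between two positive constants. Each $\xi_{ii}$ is exponential with mean one. For $j\ne i$, the variable $\xi_{ji}$ is zero with a blockage probability $q\in[0,1)$, and is otherwise exponential with mean one. Pure Rayleigh fading is $q=0$. The fading variables are either all independent, or independent subject to reciprocity $\xi_{ij}=\xi_{ji}$.

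Put $y_i=\log(1+S_{ii})$. Then $0\le f_i\le y_i$, and $f_i$ is 1-Lipschitz in $I_i$. The variable $y_i$ has all moments, and its density on $[0,\infty)$ is bounded, smooth and positive.

Throughout, $n\ge3$. The constants $c,C>0$ depend only on $r_c,\bar p,q,\beta_0$ and the bounds on $\beta$.

## 3. Transferability of Graph Neural Networks Relative to the Optimal Allocation

We first describe the optimum for $N$ users. Define the Lagrangian and the dual function

$$G_\lambda(\mathbf p)=\sum_i\big(f_i(\mathbf p)-\lambda p_i\big),\qquad D_N(\lambda)=\lambda\bar p+\frac1N\mathbb E\max_{\mathbf p}G_\lambda(\mathbf p).$$

If two allocations differ at $i$, the difference of their values is strictly monotone in $S_{ii}$. The maximizer is therefore almost surely unique. Hence $D_N$ is convex and differentiable, with derivative $\bar p-N^{-1}\mathbb E\sum_ip_i$ evaluated at that maximizer.

Since $D_N(\lambda)\ge\lambda\bar p$ and $D_N(0)\le\mathbb Ey_1$, the minimum over $\lambda\geq0$ is attained at some $\lambda_N\le\bar\lambda:=\mathbb Ey_1/\bar p$. The first-order condition gives feasibility and complementary slackness. Thus $\mathbf p_N^*$ is the maximizer of $G_{\lambda_N}$.

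**Definition 3.1** (Tiled allocation). Fix the training size $n$ and partition the plane into square tiles of side $\ell=n^{1/5}$. On a network of any size, $\mathbf p^\square$ maximizes $G_{\lambda_n}$ after all gains between different tiles are set to zero. Its rates are evaluated with the true gains. We write $\mathcal L_N^\square$ and $\bar{\mathcal L}_N^\square$ for the losses (4) with $\mathbf p^\square$ in place of $\mathbf p_N^*$.

The multiplier and the tiled losses change little across scales.

**Theorem 1.** *For all $N\ge n$ and every policy of range $R$,*

$$|\lambda_N-\lambda_n|\le C\ell^{-1/2},\qquad |\mathcal L^\square_N-\mathcal L^\square_n|+|\bar{\mathcal L}^\square_N-\bar{\mathcal L}^\square_n|\le CR/\ell .$$

*Proof.* See Appendix A.1.

Next we compare the tiled allocation with the true optimum at the same scale. For a sufficiently small constant $c>0$, let

$$\eta_n=\begin{cases}\exp\big(-c\sqrt{\log\log n}\big),&q=0,\\ (\log n)^{-c},&q>0.\end{cases}$$

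As a device of the analysis, *tag* each user independently with probability $\theta=(\log n)^{-1/4}$. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

**Theorem 2.** *For every $N\ge n$ there is a $\sigma$-field $\mathcal H$ that contains the positions, inputs, tags, all cross gains and the direct gains of all untagged users, such that*

$$\mathbb E\,\mathsf W_2^2\Big(\mathrm{Law}\big(f_1(\mathbf p_N^*)\mid\mathcal H\big),\ \mathrm{Law}\big(f_1(\mathbf p^\square)\mid\mathcal H\big)\Big)\le C\eta_n^2 .$$

*Proof.* See Appendix A.2.

Theorem 2 replaces the stationarity assumption of [1]. It implies, for example, that the optimal long-term rate of a typical user is determined up to $O(\eta_n)$ by the positions in its own tile, however large the network is. The two theorems together give our main result.

**Theorem 3.** *Let $\boldsymbol\Phi$ be any policy of range $R$, in particular a GNN as in Section 2.1. For all $m\ge n$,*

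$$\big|\sqrt{\mathcal L_m}-\sqrt{\mathcal L_n}\big|\le\Gamma_n:=C\big(\eta_n+R(\log n)^{-1/8}\big).$$

*Consequently, if $\boldsymbol\Phi$ has been trained to $\mathcal L_n\le\epsilon$, then*

$$|\mathcal L_m-\mathcal L_n|\le2\sqrt\epsilon\,\Gamma_n+\Gamma_n^2 .\tag{5}$$

*The same statements hold for $\bar{\mathcal L}$.*

*Proof.* See Appendix A.3.

The bound (5) has the form of (1), with the input amplitude replaced by a quantity that tends to zero. In particular, the loss of every fixed GNN converges as the network grows. The bound is uniform in the weights, so weights that minimize $\sqrt{\mathcal L_n}$ within an architecture minimize $\sqrt{\mathcal L_m}$ up to $2\Gamma_n$.

When the utility rewards fairness, a simpler argument gives a polynomial rate. Let $U\in C^2[0,\mathbb Ey_1]$ satisfy $U''\le-\mu<0$, as $U(r)=\log(1+r)$ does. Replace the objective in (3) by $\mathbb E\sum_iU(r_i)$. An optimal randomized policy exists by weak compactness, and its long-term rates are unique by strict concavity. Let $\bar{\mathcal L}^U_n$ be the long-term loss relative to them.

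**Theorem 4.** *If a policy of range $R$ has $\bar{\mathcal L}^U_n\le\epsilon$, then for all $m\ge n$,*

$$|\bar{\mathcal L}^U_m-\bar{\mathcal L}^U_n|\le C\big(\sqrt\epsilon\,R\,n^{-1/4}+R^2n^{-1/2}\big),$$

*where $C$ also depends on $U$.*

*Proof.* See Appendix A.4.

## 4. Concluding Remarks

The distance from a GNN's rates to the optimal rates transfers across RGGs with uniformly placed users. The regularity of the optimum that this requires can be derived from the channel model.

The rate in Theorem 3 is too slow to give numerical guarantees at practical sizes, and we do not claim that either of our rates is optimal. Whether the sum-rate problem admits a polynomial rate remains open. Our proof of Theorem 3 also does not cover continuous power levels, interference of unbounded range, or three-dimensional deployments.

## A. Appendix

All rates are dominated by $y_i$ and all multipliers by $\bar\lambda$, so we may assume that $n$ exceeds any fixed constant.

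We repeatedly use the following estimate. Place $N$ or $N+1$ uniform users in $[0,\sqrt N]^2$, and take a square grid of mesh $s\in[1,\sqrt N]$. The area within $r_c$ of the grid lines is at most $CN/s$, so

$$\mathbb E\sum_{i,j\text{ in different squares}}S_{ji}\le CN/s .\tag{6}$$

### A.1 Proof of Theorem 1

This is a tiling argument of the kind used for Euclidean optimization problems [15].

*Multipliers.* Let $D^\circ$ be the dual function of a unit-intensity Poisson network in one tile, normalized by $\ell^2$ in place of $N$. We compare it with $D_N$, uniformly in $\lambda\ge0$.

By (6), deleting the gains between tiles changes $D_N$ by at most $C/\ell$. Incomplete tiles occupy a fraction at most $2\ell/\sqrt N\le2/\ell$ of the domain. A complete tile holds $\mathrm{Bin}(N,\ell^2/N)$ users. This count can be coupled to a $\mathrm{Poisson}(\ell^2)$ variable with expected absolute difference at most $\ell^4/N\le1/\ell$. Adding a user increases the expected maximum by an amount between $0$ and $\mathbb Ey_1$. Therefore $|D_N-D^\circ|\le C/\ell$ for all $N\ge n$.

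The maximum of $G_\lambda$ is the sum of $(y_i-\lambda)_+$ over isolated users plus a convex function of $\lambda$. A user is isolated with probability at least $c$, and the density of $y_i$ is bounded below on $[0,\bar\lambda]$. So $D_n$ is strongly convex there, and

$$c(\lambda_N-\lambda_n)^2\le D_n(\lambda_N)-D_n(\lambda_n)\le2\sup_{\lambda\ge0}|D_n-D_N|\le C/\ell .$$

*Losses.* By exchangeability, each loss is the expected squared error of user 1. Given the positions, this expected error is at most $\mathbb Ey_1^2$.

With probability at least $1-CR/\ell$, user 1 lies in a complete tile at distance more than $R+r_c$ from its boundary. On this event both $f_1(\boldsymbol\Phi)$ and $f_1(\mathbf p^\square)$ depend only on that tile. Up to translation, the conditional law of the tile depends on $N$ only through the number of other users in it. This number is $\mathrm{Bin}(N-1,\ell^2/N)$, which is within $2/\ell$ of $\mathrm{Poisson}(\ell^2)$ in total variation. Both loss bounds follow. ∎

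### A.2 Proof of Theorem 2

Fix $N\ge n$ and put $\lambda=\lambda_N$. Write $\mathbf p^+$ for the maximizer of $G_\lambda$, and $\mathbf p^-=\mathbf p^\square$. We also apply these two rules, with unchanged multipliers, to an *enlarged network*. It has one additional independent user, labeled $0$, in the same domain.

Let $\gamma$ be the reciprocal of an integer, and put $\zeta=\gamma^2$. We choose $\gamma$ at the end, with $\gamma\to0$ and $\gamma\ge1/\log n$. By Theorem 1, $|\lambda-\lambda_n|\le\zeta^2$ for large $n$.

For $t\in\gamma\mathbb Z\cap[0,2)$, define the bin

$$J_t=[\lambda+\zeta t,\ \lambda+\zeta(t+\gamma)).$$

A user is *hidden* if it is tagged and its $y_i$ lies in one of these bins. Let $\mathcal H$ reveal all data of the original network, except that for a hidden user it reveals only the bin of $y_i$. Let $\mathcal H'$ be the same $\sigma$-field for the enlarged network.

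Conditionally on either $\sigma$-field, the hidden values are independent. By the quantile transform, write a hidden value in $J_t$ as $y_i=\Theta_t(g_i)$, with $g_i$ standard normal. The density of $y_i$ is smooth and positive on $[0,\bar\lambda+2]$, and the bins have length $\gamma^3$. Hence

$$0\le\Theta_t'\le C,\qquad|\Theta_t''|\le C,\qquad m_t:=\mathbb E\,\Theta_t'(g_i)\ge c\gamma^3 .$$

Give every other user an independent normal $g_i$ on which nothing depends.

At a fixed allocation, $f_i=f_i(\mathbf p,g_i)$ depends on $g$ only through $g_i$. For a hidden user,

$$\partial_{g_i}f_i=p_i\,\Theta_t'(g_i)\,\frac{e^{y_i}}{e^{y_i}+I_i}.\tag{7}$$

Its first two derivatives in $g_i$ are bounded by $C$. In the enlarged network, let $u_i^\pm(g)$ be the partial derivative $\partial_{g_i}f_i$ evaluated at the allocation $\mathbf p^\pm(g)$, and set

$$\Delta_i=\mathbb E[u_i^+-u_i^-\mid\mathcal H'].$$

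We first show that $\Delta_0$ is small. We then use user $0$ to measure the rates of the other users.

#### A.2.1 An Adaptive Partition of a Square

A white noise $W$ is the centered Gaussian linear process on $L^2(\mathbb R^2)$ whose covariance is the inner product. The next construction refines a boundary scale by scale in the direction favored by the noise. That idea comes from the matching literature [11] and from Ding and Wirth [12].

**Proposition A.1.** *Let $k\ge1$, $M=8^k$ and $Q=[0,M)^2$. Using random seeds independent of $W$, one can adaptively choose at most $4^k$ orthonormal functions $e_I$, read $Z_I=W(e_I)$, and output a coloring $\chi:Q\to\{\pm1\}$ with the following properties. Put $\Psi=\sum_IZ_Ie_I$. For all $z,z'\in Q$ and deterministic $\psi\in L^2$:*

*(a) $\chi(z)$ is a fair sign, and $\mathbb P(\chi(z)\ne\chi(z'))\le|z-z'|/M$.*

*(b) $\mathbb E\Psi(z')=0$, and $\mathbb E[\chi(z)\Psi(z')]\ge(c\sqrt k-2|z-z'|)/M$.*

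*(c) $\mathbb E\sum_I|e_I(z)\langle e_I,\psi\rangle|\le C\|\psi\|_2/M$.*

*Proof.* The independent seeds are a height $H$ uniform on $[-2M,3M]$, a shift $V$ uniform on $[0,M]$, and a fair sign $\varsigma$. For $0\le j<k$, put

$$w_j=4^{-j}M,\qquad v_j=w_j/k,\qquad a_j=(4w_jv_j)^{-1/2}.$$

Then $a_jv_j=1/(2\sqrt k)$ and $\sum_ja_j\le1$. Let $\vartheta(s)$ equal $1$ for $|s|\le1$, equal $-1$ for $1<|s|\le2$, and vanish elsewhere.

Start with $\phi_0\equiv H$. At level $j$, partition $[-V,2M-V)$ into intervals $I$ of length $w_j$. The function $\phi_j$ is constant on each of them. Define

$$e_I(z_1,z_2)=a_j\mathbf 1_I(z_1)\,\vartheta\Big(\frac{z_2-\phi_j(z_1)}{v_j}\Big),\qquad \phi_{j+1}=\phi_j+\tfrac12v_j\,\varsigma\operatorname{sign}Z_I\quad\text{on }I .$$

Finally set $\chi(z)=\varsigma\operatorname{sign}(\phi_k(z_1)-z_2)$.

Each $e_I$ has norm one and integral zero. Since $v_j/2+2v_{j+1}=v_j$, its descendants are supported where $e_I=a_j$. The functions are therefore orthonormal. It follows that the $Z_I$ are independent standard normals, independent of the seeds. Given the $Z_I$ and the other seeds, $H$ translates the whole construction vertically. All supports lie within vertical distance $2M$ of $H$.

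(a) The function $\phi_k$ is independent of $\varsigma$, so $\chi(z)$ is fair. Level $j$ separates $z_1$ from $z_1'$ with probability at most $|z_1-z_1'|/w_j$. Hence

$$\mathbb E|\phi_k(z_1)-\phi_k(z_1')|\le\sum_j v_j|z_1-z_1'|/w_j=|z_1-z_1'|.$$

Averaging over $H$ bounds the probability of different colors by $(|z_1-z_1'|+|z_2-z_2'|)/(5M)$.

(b) Each $Z_I$ is independent of $e_I$, so $\mathbb E\Psi=0$. Let $I$ be the level-$j$ interval containing $z_1$, and put $h=(\phi_k-\phi_j)(z_1)$. Then $|h|<v_j$, so $\int\vartheta(s/v_j)\operatorname{sign}(h-s)\,ds=2h$. Average over $H$, and use the independence of later signs from $Z_I$:

$$\mathbb E[\chi(z)Z_Ie_I(z)]=\frac{2a_j}{5M}\mathbb E[\varsigma Z_Ih]=\frac{a_jv_j\,\mathbb E|Z_I|}{5M}.$$

Summing over $j$ proves (b) when $z=z'$.

The seeds and the signs of the $Z_I$ determine $\chi$ and all $e_I$. Conditionally on them, $\mathbb E|\Psi(z')|\le\sum_ja_j\le1$. By (a), replacing $\chi(z')$ with $\chi(z)$ costs at most $2|z-z'|/M$.

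(c) Condition on $V$. Write $e_{j,s}$ for the level-$j$ function above $z_1$ when $\phi_j(z_1)=s$. The variable $s$ has density at most $1/(5M)$. Let $\tilde\psi$ be the Fourier transform of $\psi$ in its second variable. Cauchy–Schwarz in the first variable and Plancherel in the second give

$$\int\langle e_{j,s},\psi\rangle^2ds\le a_j^2v_j^2w_jE_j=\frac{v_jE_j}4,\qquad E_j=\iint|\hat\vartheta(v_j\omega)|^2|\tilde\psi(x,\omega)|^2\,dx\,d\omega .$$

We have $|\hat\vartheta(\omega)|\le C\min(|\omega|,1/|\omega|)$, and the $v_j$ are geometric. Thus $\sum_jE_j\le C\|\psi\|_2^2$.

The value $e_{j,s}(z)$ vanishes unless $|s-z_2|\le2v_j$. By Cauchy–Schwarz in $s$, level $j$ contributes at most

$$\frac{a_jv_j\sqrt{E_j}}{5M}=\frac{\sqrt{E_j}}{10M\sqrt k}.$$

A last application of Cauchy–Schwarz, over the $k$ levels, proves (c). ∎

#### A.2.2 Agreement of the Mean Derivatives

Let $\nu_i$ be the number of users of the enlarged network in the unit lattice square containing $i$. The following auxiliary estimate is of Aizenman–Wehr type; compare [10, Corollary 2.2]. Any negative power of $\log n$ would serve our purpose.

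**Proposition A.2.** $\ \mathbb E\big[|\Delta_0|\,\nu_0^{-1/2}\big]\le C(\log n)^{-1/2}$.

*Proof.* We combine $\mathbf p^+$ and $\mathbf p^-$ into an allocation that would beat the maximum if the $\Delta_i$ were large.

Let $M=8^k$ be the largest power of $8$ not exceeding $\sqrt\ell$, so that $k\ge c\log n$. By (6) and Theorem 1,

$$\mathbb EG_\lambda(\mathbf p^-)\ge\mathbb EG_\lambda(\mathbf p^+)-CN/M .\tag{8}$$

*Construction.* Condition on $\mathcal H'$. Divide each unit square among its users into disjoint sets $A_i$ of area $1/\nu_i$. Put $\varphi_i=\operatorname{sign}(\Delta_i)\sqrt{\nu_i}\,\mathbf 1_{A_i}$, with $\operatorname{sign}0=1$. These functions are orthonormal, and $\|\varphi_i\|_1=\nu_i^{-1/2}$.

For each square $Q$ of the grid of mesh $M$ that meets the domain, take an independent white noise $W_Q$. Realize $g_i=W_Q(\varphi_i)$ for the users in $Q$. Apply Proposition A.1 in each square, and write $\chi_i=\chi(X_i)$.

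Now resample the coordinates that were read. With fresh standard normals $Z_I'$, put $\Psi'=\sum_IZ_I'e_I$ and

$$W_Q'(\psi)=W_Q(\psi)+\langle\Psi'-\Psi,\psi\rangle,\qquad g_i'=W_Q'(\varphi_i).$$

Given the seeds and the $Z_I$, the noise $W_Q$ is still white on the orthogonal complement of the $e_I$. The $W_Q'$ are therefore independent white noises, jointly independent of all seeds and all $Z_I$. In particular, $g'$ has the law of $g$ and is independent of $(\chi,\Psi)$.

Define $\hat p_i=p_i^{\chi_i}(g')$. The Lipschitz bound in $I_i$ and Taylor's theorem give

$$f_i(\hat{\mathbf p},g_i)\ge f_i\big(\mathbf p^{\chi_i}(g'),g_i'\big)+\langle\Psi-\Psi',\varphi_i\rangle\,u_i^{\chi_i}(g')-C(g_i-g_i')^2-\sum_{j:\chi_j\ne\chi_i}S_{ji}.\tag{9}$$

Subtract $\lambda\hat p_i$, sum over $i$, and take expectations. We treat the terms in turn.

*Leading term.* Each $\chi_i$ is fair and independent of $g'$. The leading terms, with the power costs, therefore contribute $\frac12\mathbb EG_\lambda(\mathbf p^+)+\frac12\mathbb EG_\lambda(\mathbf p^-)$.

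*Term with $\Psi$.* Averaging over $g'$ turns $u_i^{\chi_i}$ into a constant plus $\chi_i\Delta_i/2$. By (b), the term contributes

$$\frac{|\Delta_i|}2\int|\varphi_i(z)|\,\mathbb E[\chi_i\Psi(z)]\,dz\ \ge\ \frac{c\sqrt k}M|\Delta_i|\nu_i^{-1/2}-\frac CM .$$

*Term with $\Psi'$.* The functional $\psi\mapsto\mathbb E[u_i^\pm(g')W_Q'(\psi)]$ is represented by a function $\psi_i^\pm$ of norm at most $C$, which is deterministic given $\mathcal H'$. Also $Z_I'=W_Q'(e_I)$. Given the seeds and the $Z_I$, the mean of $\langle\Psi',\varphi_i\rangle u_i^{\chi_i}(g')$ is thus

$$\sum_I\langle e_I,\varphi_i\rangle\langle e_I,\psi_i^{\chi_i}\rangle .$$

Apply (c) to both $\psi_i^+$ and $\psi_i^-$, and integrate against $|\varphi_i|$. The expected absolute value is at most $C/M$.

*Quadratic term.* Bessel's inequality gives $\sum_{i\in Q}\mathbb E(g_i-g_i')^2\le2\cdot4^k\le2M$. There are at most $4N/M^2$ squares, so the total cost is at most $CN/M$.

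*Interference term.* Now also average over $\mathcal H'$. Pairs in the same square cost at most $CN/M$ by (a). Pairs in different squares cost at most $CN/M$ by (6).

Collecting the terms and using (8),

$$\mathbb EG_\lambda(\hat{\mathbf p})\ge\mathbb EG_\lambda(\mathbf p^+)+\frac{c\sqrt k}M\,\mathbb E\sum_i|\Delta_i|\nu_i^{-1/2}-\frac{CN}M .$$

But $\mathbf p^+$ maximizes $G_\lambda$ for every $g$. So the expected sum is at most $CN/\sqrt k$, and exchangeability finishes the proof. ∎

#### A.2.3 Measuring a Rate with a Faded User

The interference price of user $i$, in the sense of Huang, Berry and Honig [13], is

$$\pi_i(\mathbf p)=-\frac{\partial f_i}{\partial I_i}=p_i\Big(\frac1{1+I_i}-\frac1{1+I_i+S_{ii}}\Big)\in[0,1].$$

Set $b=0$ for independent fading and $b=1-e^{-\lambda}$ for reciprocal fading. Let $\tau_i=\pi_i+bp_i\in[0,2]$. A direct calculation gives $S_{ii}\pi_i=4\sinh^2(f_i/2)$, so

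$$f_i=2\operatorname{arsinh}\Big(\tfrac12\sqrt{S_{ii}(\tau_i-b)_+}\Big).\tag{10}$$

It therefore suffices to find the conditional law of $\tau_i$. In the *original* network, define

$$\tau_i^\pm=\tau_i(\mathbf p^\pm),\qquad F_i^\pm(s)=\mathbb P(\tau_i^\pm\le s\mid\mathcal H),\qquad T_i=\int_0^2|F_i^+-F_i^-|\,ds .$$

Thus $T_i$ is the 1-Wasserstein distance between the two conditional laws.

**Proposition A.3.** *Let $d=\lceil\log(1/\gamma)\rceil$ and $\kappa=\max\{q,c\gamma^4/d\}$. Then*

$$\mathbb ET_1\le C\gamma+C\gamma^{-9}\sqrt d\,\kappa^{-2d}(\log n)^{-1/4}.$$

*Proof.* **Step 1: most decisions survive a small perturbation.** We argue as in the isolation lemma [14]. Let $G$ be either of the two objectives that define $\mathbf p^\pm$ in the original network. Call $j$ *fragile* for $G$ if

$$\Big|\max_{p_j=1}G-\max_{p_j=0}G\Big|\le3\zeta .$$

Fix everything except $y_j$. The second maximum is then constant. The first increases in $y_j$ at rate at least $1/(1+\sum_{l\ne j}S_{lj})$. Since $y_j$ has bounded density, $j$ is fragile with conditional probability at most $C\zeta(1+\sum_{l\ne j}S_{lj})$.

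Call $i$ *stable* if neither $i$ nor any neighbor of $i$ is fragile for either objective. Put $s_i=\mathbb P(i\text{ is not stable}\mid\mathcal H)$. Local user counts have bounded moments, so a union bound gives $\mathbb Es_i\le C\zeta$.

Call $i$ *regular* if it is farther than $r_c$ from the tile boundaries and at most $d$ original users lie within distance $2r_c+2$ of it. By an exponential moment bound, regularity fails with probability at most $C/\ell+Ce^{-d}\le C\gamma$.

**Step 2: the probe.** For regular $i$, let $P_{i,t}\in\mathcal H'$ be the event that:

- user $0$ is tagged and $y_0\in J_t$;
- $S_{0i}\in[\zeta,\zeta+\zeta^2]$;
- all other cross gains into and out of user $0$ sum to at most $\zeta^2$, where $S_{i0}$ is excluded in the reciprocal case.

These events are disjoint over $(i,t)$. On $P_{i,t}$, user $0$ lies in the tile of $i$ and has at most $d$ neighbors. Also $\nu_0\le d+1$.

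User $0$ falls within $r_c$ of $i$ with probability at least $c/N$. Given this, the first condition has probability at least $c\theta\gamma^3$, and the second at least $c\gamma^4$. The third holds if each of at most $2d$ gains is below $\zeta^2/(2d)$, which has probability at least $\kappa^{2d}$. The three conditions involve independent variables. Therefore

$$\mathbb P(P_{i,t}\mid\mathcal H)\ge c\,\theta\gamma^7\kappa^{2d}/N .\tag{11}$$

**Step 3: what the probe reads.** Work on $P_{i,t}$. Either objective of the enlarged network has the form $G(\mathbf p)+p_0B(\mathbf p)$, where $\mathbf p$ is the allocation of the original users.

The second derivative of a rate in its interference is at most one in absolute value. Hence switching on user $0$ has the following effects, uniformly in $\mathbf p$:

- User $0$ earns $\log(e^{y_0}+I_0)-\log(1+I_0)=y_0-\zeta bp_i+O(\zeta^2)$.
- It pays $\lambda+O(\zeta^2)$ for power.
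- User $i$ loses $\zeta\pi_i(\mathbf p)+O(\zeta^2)$.
- All other users together lose at most $\zeta^2$.

This also holds for the tiled objective, because all neighbors of $i$ lie in its tile. Consequently

$$B(\mathbf p)=y_0-\lambda-\zeta\tau_i(\mathbf p)+O(\zeta^2).\tag{12}$$

For large $n$ the error is smaller than $\zeta\gamma$, and $B\le3\zeta$.

The restriction of the new maximizer to the original users maximizes $G+B_+$. Its value under $G$ is therefore within $3\zeta$ of $\max G$. If $i$ is stable, this restriction agrees with the old maximizer at $i$ and at all neighbors of $i$, so $\tau_i$ is unchanged. For stable $i$, (12) then gives

$$\mathbf 1\{\tau_i^\pm\le t-\gamma\}\le p_0^\pm\le\mathbf 1\{\tau_i^\pm\le t+2\gamma\}.\tag{13}$$

Given $\mathcal H'$, the gains among the original users have the same law as given $\mathcal H$, and they are independent of $g_0$. Also $I_0\le2\zeta$. Substituting (13) into (7), we obtain on $P_{i,t}$

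$$F_i^\pm(t-\gamma)-s_i-2\zeta\ \le\ \frac{\mathbb E[u_0^\pm\mid\mathcal H']}{m_t}\ \le\ F_i^\pm(t+2\gamma)+s_i .\tag{14}$$

**Step 4: summing over levels.** Define the $\mathcal H$-measurable quantity

$$Y_{i,t}=\Big(\sup_{t\le s<t+\gamma}|F_i^+(s)-F_i^-(s)|-\sum_\pm\big[F_i^\pm(t+2\gamma)-F_i^\pm(t-\gamma)\big]-2s_i-4\zeta\Big)_+ .$$

By (14), on $P_{i,t}$ we have

$$Y_{i,t}\le|\Delta_0|/m_t\le C\gamma^{-3}\sqrt d\,|\Delta_0|\nu_0^{-1/2}.$$

Multiply by $\mathbf 1_{P_{i,t}}$, sum over the disjoint events, and take expectations. By (11) and Proposition A.2,

$$\frac{c\,\theta\gamma^7\kappa^{2d}}N\ \mathbb E\sum_{i\text{ regular}}\sum_tY_{i,t}\le C\gamma^{-3}\sqrt d\,(\log n)^{-1/2}.\tag{15}$$

For each sign, the increments $F_i^\pm(t+2\gamma)-F_i^\pm(t-\gamma)$ sum over $t$ to at most $3$. Thus

$$T_i\le\gamma\sum_tY_{i,t}+6\gamma+4s_i+8\zeta .$$

Use this for regular users and $T_i\le2$ for the others. Averaging over $i$, with (15), Step 1 and $\theta=(\log n)^{-1/4}$, proves the proposition. ∎

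#### A.2.4 Completion of the Proof

If $q=0$, then $\gamma^{-10}\sqrt d\,\kappa^{-2d}\le\exp(C\log^2(1/\gamma))$, and we take $1/\gamma=\lceil\exp(c_1\sqrt{\log\log n})\rceil$. If $q>0$, the same quantity is at most $\gamma^{-C}$, and we take $1/\gamma=\lceil(\log n)^{c_1}\rceil$. For small enough $c_1$, Proposition A.3 gives $\mathbb ET_1\le C\gamma$ in both cases.

If user 1 is untagged, $S_{11}$ is $\mathcal H$-measurable. By (10), two values $\tau,\tau'$ give rates whose squared difference is at most $S_{11}|\tau-\tau'|$. The squared distance in Theorem 2 is then at most $S_{11}T_1$. If user 1 is tagged, it is at most $\mathbb E[y_1^2\mid\mathcal H]$. Since $T_1\le2$, the expected squared distance is at most

$$\big(2\,\mathbb ES_{11}^2\ \mathbb ET_1\big)^{1/2}+\theta\,\mathbb Ey_1^2\le C(\sqrt\gamma+\theta)\le C\eta_n^2 .\qquad∎$$

### A.3 Proof of Theorem 3

Fix $N\in\{n,m\}$, and let $\|\cdot\|_2$ denote the $L^2$ norm of a random variable.

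Let $E$ be the event that no user within distance $R+r_c$ of user 1, including user 1, is tagged. This event is independent of $y_1$, and $\mathbb P(E^c)\le CR^2\theta$. The variable $a=f_1(\boldsymbol\Phi)\mathbf 1_E$ is $\mathcal H$-measurable, and $\|f_1(\boldsymbol\Phi)-a\|_2\le CR\sqrt\theta$.

The norms $\|a-f_1(\mathbf p_N^*)\|_2$ and $\|a-f_1(\mathbf p^\square)\|_2$ depend only on the conditional laws in Theorem 2. Couple those laws by their quantiles and apply Minkowski's inequality. This gives

$$\Big|\sqrt{\mathcal L_N}-\sqrt{\mathcal L_N^\square}\Big|\le C\eta_n+CR\sqrt\theta .$$

For long-term rates, the difference of two means is at most the $\mathsf W_2$ distance of the laws. Since $X$ is $\mathcal H$-measurable, Jensen's inequality gives $\|r_1(\mathbf p_N^*)-r_1(\mathbf p^\square)\|_2\le C\eta_n$. The displayed bound therefore also holds for $\bar{\mathcal L}$.

By Theorem 1, the square roots of the tiled losses at sizes $n$ and $m$ differ by at most $C\sqrt{R/\ell}\le CR\sqrt\theta$. The triangle inequality proves the first claim, and squaring gives (5). ∎

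### A.4 Proof of Theorem 4

Take $N\ge n^2$ and put $\delta=R^2n^{-1/2}$. Let $v_N$ be the optimal expected utility per user. Long-term rates and utilities are bounded by a constant.

*Coupling.* The domain of the $N$-user network contains $J=\lfloor\sqrt{N/n}\rfloor^2$ disjoint squares $Q$ of area $n$, with $N-Jn\le2Nn^{-1/2}$. In each square, delete uniformly chosen users or add new uniform users until there are exactly $n$. After random relabeling, this gives a network $Y_Q$ with the law of a translated $n$-user network. The expected number of changes per square is at most $\sqrt n$. Let $\mathcal X$ record all positions and these choices.

Call a user *safe* if it belongs to both networks and is farther than $R+r_c$ from the boundary of its square and from every user added to or deleted from that square. The expected total number of unsafe users, over all these networks, is at most $CN\delta$.

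*From small to large.* Run the optimal $n$-user policy on each $Y_Q$. Copy its actions to the common users and silence the rest. The resulting policy $\tilde{\mathbf p}$ is feasible, since its expected power is at most $Jn\bar p$.

Put $\tilde r_i=\mathbb E[f_i(\tilde{\mathbf p})\mid\mathcal X]$. For a safe user this is its optimal long-term rate in $Y_Q$. Hence

$$\mathbb E\sum_iU(\tilde r_i)\ge N(v_n-C\delta).$$

*From large to small.* Choose $Q$ uniformly. Copy the optimal $N$-user actions to the common users of $Y_Q$, and silence the added users. By simulating the large network conditionally on $Y_Q$, this defines a randomized $n$-user policy.

Its expected power is at most $N\bar p/J$. By Jensen's inequality, its expected utility is at least $N(v_N-C\delta)/J$. Use it with probability $Jn/N$, and otherwise silence everyone. The result is feasible, so $v_n\ge v_N-C\delta$.

*Curvature.* Let $\mathbf r^*$ be the optimal long-term rates at size $N$. A fair mixture of $\tilde{\mathbf p}$ and the optimal policy is feasible. Jensen's inequality and $U''\le-\mu$ give

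$$Nv_N\ge\mathbb E\sum_iU\Big(\frac{\tilde r_i+r_i^*}2\Big)\ge Nv_N-CN\delta+\frac\mu8\,\mathbb E\|\tilde{\mathbf r}-\mathbf r^*\|^2 .$$

Therefore $\mathbb E\|\tilde{\mathbf r}-\mathbf r^*\|^2\le CN\delta$.

The policy $\boldsymbol\Phi$ gives each safe user the same rate in both networks. Minkowski's inequality now yields

$$\Big|\sqrt{\bar{\mathcal L}_N^U}-\sqrt{\bar{\mathcal L}_n^U}\Big|\le CRn^{-1/4}.$$

Apply this to both $n$ and $m$ with $N=m^2$. The triangle inequality and squaring complete the proof. ∎
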